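# Recalibration on Subgroups Without a Large Held-Out Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk model should be calibrated on the subgroups it serves, but data held out for recalibration are lost to training. The required held-out set grows linearly with the complexity $d$ of the subgroup class. We show that for i.i.d. data this cost can be avoided, with no assumption on the learning algorithm. Consider any learner trained on $n$ examples and followed by the best fixed rule, from a class of complexity $d$, for choosing among $k$ recalibration maps. Given $n+m$ examples, our method matches its expected squared loss to within $O(\log k/m+\sqrt{kd\log n/n})$, where a held-out set gives $O(d/m)$. For $k=2$, the better of these two rates is minimax optimal up to a factor $\sqrt{\log n}$. A variant has expected calibration error $O(\epsilon)$ on each subgroup and loses $O(\epsilon)$ in accuracy. It needs only $m=\tilde O(\epsilon^{-6})$ extra examples, whatever $d$ is, provided that $n\ge d\epsilon^{-6}\ln(1/\epsilon)$. Both methods treat the learner as a black box, and their running time is exponential in $m$.

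---

A genomic risk score may be well calibrated overall and still overstate the risk of young patients of one ancestry. The usual repair is to withhold some patients from training and use their outcomes to learn a correction for each kind of patient. A richer family of subgroups requires more withheld patients, which leaves fewer for the model itself.

This tradeoff is built into Platt scaling [2], isotonic regression [3] and multicalibration [4, 5] whenever they are used to post-process a trained model. Kuleshov and Ermon [1] proposed *online recalibration*, in which every patient serves both to train and to recalibrate. Later work improved its rates [6, 7] and treated subgroups [8]. These guarantees compare the output to the successive versions of the model. If we want the accuracy of a model trained on $n$ patients, only the $m$ patients who arrive afterwards count.

The standard way to reuse training data is to fit the correction to cross-validated scores [2, 9]. For arbitrary learners, the known guarantees depend on the size $m$ of a single fold, and they give error $d/m$ for $2^d$ candidate corrections [10]. Cross-validation can indeed be no better than one fold, up to constants [11]. Stronger results assume that the learner is stable [12] or retains little information about its data [13], or they reuse only the calibration set [14].

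A parity example in the spirit of [15] shows what goes wrong. Take $d$ equally likely strata and outcomes that are fair coins. Let the learner predict, with certainty, the parity of the training outcomes in the patient's stratum. If $m\ll d$, a held-out patient is usually the only one held out from that stratum. The cross-validated forecasts then look nearly perfect in every stratum of even total parity, however large $n$ is.

We show that the training data can nevertheless be reused. For every learner, the complexity of the subgroups can be charged to the $n$ training patients instead of the $m$ extra ones. We prove this for accuracy (Theorem 1) and for calibration on subgroups chosen independently of the data (Theorem 2). A lower bound based on sparse genetic markers then determines the optimal accuracy rate for two recalibration maps, up to a factor $\sqrt{\log n}$ (Theorem 3).

**Batch Learning and Calibration** We observe $N=n+m$ independent examples $D=(z_1,\dots,z_N)$, where $n,m\ge1$. Each $z_i=(x_i,y_i)\in\mathcal X\times\{0,1\}$ has an unknown law $P$, and $z=(x,y)$ denotes a fresh example. A *learner* $F$ is any measurable rule that maps $n$ examples to a function $\mathcal X\to[0,1]$. If it is randomized, we draw its seed once. For $S\subseteq[N]$ with $|S|\ge n$, we write $F_S$ for the model trained on the first $n$ examples in $S$.

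We are given recalibration maps $A_1,\dots,A_k:[0,1]\to[0,1]$ with $k\ge2$, and a countable class $\mathcal H$ of *selectors* $h:\mathcal X\to[k]$. A selector decides from the covariates which map to apply. A class has *complexity* $d\ge1$ if it labels any $2N$ points in at most $2^d$ ways. This holds if $|\mathcal H|\le2^d$. By Sauer's lemma, it also holds with $d=v\log_2(2N+1)$ for a binary class of VC dimension $v\ge1$.

The *risk* of a forecaster $g$ built from $D$ is $R(g)=\mathbb E(g(x)-y)^2$, where the expectation covers all randomness. Similarly, let
$$R(F)=\mathbb E(F_S(x)-y)^2,\qquad R(h)=\mathbb E\big(A_{h(x)}(F_S(x))-y\big)^2 .$$
Neither quantity depends on the fixed index set $S$. The *excess risk* of $g$ is $R(g)-\inf_{h\in\mathcal H}R(h)$.

If $g$ is a possibly randomized forecaster with values in $\{0,\frac1M,\dots,1\}$, its calibration error on a subgroup $G\subseteq\mathcal X$ is
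$$\mathrm{Cal}(g,G)=\sum_{j=0}^M\Big|\,\mathbb E\big[(y-\tfrac jM)\,\mathbb I\{x\in G,\ g(x)=\tfrac jM\}\ \big|\ D\big]\Big| .$$
Because we condition on $D$, this describes the forecaster that is actually deployed.

Data splitting is the baseline. For finite $\mathcal H$, exponential weights on the $m$ held-out examples has regret at most $2\ln|\mathcal H|$ under squared loss [16]. The average of its forecasters therefore has excess risk at most $2\ln|\mathcal H|/m$. A recalibrator that ignores the training set needs $m=\Omega(d)$ in general: if $F$ is constant and $d$ shattered points carry random labels, it knows nothing about the points it has not seen.

**Nested Leave-One-Out Recalibration** Algorithm 1 maintains weights $\pi_S(x,\cdot)$ over the $k$ maps, separately at every covariate value $x$. It is driven by *gains* $r_S(z,a)\in[-1,1]$, which may be any functions determined by the examples in $S$. We write
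$$\Lambda_S(z)=\ln\sum_a\pi_S(x,a)\,e^{r_S(z,a)} .$$
For a finitely supported distribution $\mu$ on $\mathcal H$, let $\mu(x,a)=\mu\{h:h(x)=a\}$.

> **Algorithm 1** Nested leave-one-out weights
>
> **Require:** Data $D$, class $\mathcal H$, gains $r_S$, smoothing level $\beta\in(0,1)$.
>
> For every $S\subseteq[N]$ of size $n$, set $\pi_S(x,a)=1/k$.
>
> **for** $t=n+1,\dots,N$ and every $S\subseteq[N]$ of size $t$ **do**
>
> 1. *Update.* For each $i\in S$, set $\tilde\pi_i(a)=\pi_{S\setminus i}(x_i,a)\exp\big(r_{S\setminus i}(z_i,a)-\Lambda_{S\setminus i}(z_i)\big)$.
> 2. *Project.* Choose $\mu_S$ to minimize $\sum_{i\in S}\mathrm{KL}\big(\mu(x_i,\cdot)\,\|\,\tilde\pi_i\big)$.
> 3. *Smooth.* Set $\pi_S(x,a)=\dfrac{\beta+(1-\beta)\mu_S(x,a)}{1+(k-1)\beta}$.
>
> **end for**

The minimum in step 2 exists because $\mathcal H$ labels the sample in finitely many ways. We break ties by a fixed measurable rule, so that $\pi_S$ depends only on the examples in $S$. We write $\operatorname{avg}_S$ for the average obtained by drawing $t$ uniformly from $\{n,\dots,N-1\}$ and then drawing a uniform subset $S$ of size $t$.

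The idea is as follows. In online learning, one new patient yields one weight update, at one covariate value. With one spare patient, however, *every* patient can be left out in turn. This gives $t$ valid updates at $t$ different covariate values. They may be arbitrarily dependent, but progress in expectation does not require independence.

The projection merges these updates into a single mixture of selectors, without losing progress toward any $h\in\mathcal H$. That mixture belongs to a fixed class, so its progress carries over to new patients at a price that depends on $d/n$ and not on $F$. Each extra patient thus buys one step of online learning at all covariate values at once.

The individual steps come from online learning: entropic projection onto a convex hull [17] and fixed-share smoothing [18]. What is new is the leave-one-out recursion and its analysis.

To compete with the best selector, we use
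$$p_S(x)=\sum_a\pi_S(x,a)A_a(F_S(x)),\qquad r_S(z,a)=\tfrac12\Big[(p_S(x)-y)^2-\big(A_a(F_S(x))-y\big)^2\Big].\tag{1}$$

**Theorem 1.** *Let $F$ be any learner, and let $\mathcal H$ have complexity $d$. Run Algorithm 1 with the gains (1) and $\beta=\min\{\frac12,\sqrt{d\ln(2n)/(kn)}\}$, and output $g=\operatorname{avg}_Sp_S$. Then for every $P$,*
$$R(g)\ \le\ \inf_{h\in\mathcal H}R(h)+\frac{2\ln k}{m}+34\sqrt{\frac{kd\ln(2n)}{n}} .$$

For fixed $k$ and large $n$, excess risk $\epsilon$ therefore costs $O(1/\epsilon)$ extra patients, where splitting needs order $d/\epsilon$. The proof never uses that the $k$ candidates come from one model. It applies equally to routing patients among $k$ arbitrary learners.

Other gains make the output itself calibrated.

**Theorem 2.** *Let $F$ be any learner, and let $\mathcal G$ be a countable class of subgroups whose indicators have complexity $d$. Let $0<\epsilon\le\frac12$ and $Q\ge1$, and suppose that*
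$$m\ge\epsilon^{-6}\ln^2(1/\epsilon)\ln(2Q),\qquad n\ge d\,\epsilon^{-6}\ln(1/\epsilon).$$
*There is a procedure that outputs a randomized forecaster $g$ with the following property. For every $P$, and every list $\mathcal G_0\subseteq\mathcal G$ of at most $Q$ subgroups that does not depend on $D$,*
$$R(g)\le R(F)+C\epsilon,\qquad \mathbb E\max_{G\in\mathcal G_0}\mathrm{Cal}(g,G)\le C\epsilon,$$
*where $C$ is an absolute constant.*

The procedure is not told $\mathcal G_0$, and the list may be chosen with full knowledge of $P$ and $F$. Taking $Q=1$ bounds the expected calibration error on every subgroup in $\mathcal G$.

**Analysis** Define
$$\gamma=k\beta+\frac{4d\ln(8/\beta)}{\beta n}.$$
The first lemma shows that weights which are good on the sample are good on the population after smoothing. Its proof combines sampling from a mixture [20] with offset symmetrization [21].

**Lemma 1.** *For each $S$ of size $t>n$, there is a random variable $\Gamma(S)$ with $\mathbb E\,\Gamma(S)\le\gamma$ such that, for all $h\in\mathcal H$,*
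$$\mathbb E_x\big[-\ln\pi_S(x,h(x))\big]\ \le\ \frac1t\sum_{i\in S}-\ln\mu_S(x_i,h(x_i))+\Gamma(S).$$

*Proof.* Write $P$ for the population average and $\hat P$ for the average over $S$. For $L\ge1$, let $\mathcal E_L$ consist of the sets
$$\{x: h_l(x)\ne h_0(x)\text{ for all }l=1,\dots,L\},\qquad h_0,\dots,h_L\in\mathcal H .$$
This family contains the empty set. It has at most $2^{d(L+1)}\le e^{2dL}$ traces on any $2t$ points.

We first show that, for $0<\theta<1$,
$$\mathbb E\sup_{E\in\mathcal E_L}\big[\theta P(E)-\hat P(E)\big]\le\frac{2dL}{(1-\theta)t}.\tag{2}$$
Let $(x_i')$ be an independent copy of the sample, and put $b_i=\mathbb I\{x_i\in E\}$ and $b_i'=\mathbb I\{x_i'\in E\}$. By Jensen's inequality, the left side of (2) is at most $\frac1t\mathbb E\sup_E\sum_i(\theta b_i'-b_i)$. We have
$$\theta b_i'-b_i=\tfrac{1+\theta}2(b_i'-b_i)-\tfrac{1-\theta}2(b_i'+b_i).$$
Swapping each pair $(x_i,x_i')$ at random preserves the distribution and multiplies the first term by a random sign. Call the resulting sum $W_E$. Given the points,
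$$\mathbb E\,e^{(1-\theta)W_E}\le\exp\Big(\tfrac{(1-\theta)^2}2\sum_i\big[(b_i'-b_i)^2-(b_i'+b_i)\big]\Big)\le1 .$$
Summing over the traces gives $\mathbb E\sup_EW_E\le2dL/(1-\theta)$, which proves (2).

Now let $Z_L=\sup_{E\in\mathcal E_L}[(1-\beta)^LP(E)-\hat P(E)]\ge0$, and take $\theta=(1-\beta)^{L/2}$. Since $\theta^2P(E)-\hat P(E)\le\theta[\theta P(E)-\hat P(E)]$, inequality (2) gives
$$\frac{\mathbb EZ_L}L\le\frac{2d}t\cdot\frac\theta{1-\theta}\le\frac{2d}{t\,(e^{L\beta/2}-1)}\le\frac{4d}{\beta t}\cdot\frac{e^{-L\beta/4}}L .$$
The last step uses $e^v-1\ge ve^{v/2}$. Moreover, $\sum_Le^{-L\beta/4}/L=-\ln(1-e^{-\beta/4})\le\ln(8/\beta)$. Hence $\Gamma(S)=k\beta+\sum_LZ_L/L$ has mean at most $\gamma$.

Finally, fix $h$ and put $u(x)=\mu_S(x,h(x))$. The number $(1-u(x))^L$ is the probability that $L$ independent draws from $\mu_S$ all disagree with $h$ at $x$. So $(1-u)^L$ is a mixture of indicators of sets in $\mathcal E_L$, and
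$$(1-\beta)^LP(1-u)^L\le\hat P(1-u)^L+Z_L .$$
Divide by $L$ and sum over $L$, using $-\ln(1-v)=\sum_Lv^L/L$. This gives
$$P\big[-\ln(\beta+(1-\beta)u)\big]\le\hat P[-\ln u]+\sum_LZ_L/L .$$
The denominator in step 3 adds at most $k\beta$. ∎

The second lemma is a regret bound. Define
$$\mathrm{Reg}(h)=\operatorname{avg}_S\,\mathbb E_z\big[r_S(z,h(x))-\Lambda_S(z)\big].$$

**Lemma 2.** *Let $B=\ln(k/\beta)+2$. For any gains, and any finite nonempty $\mathcal H_0\subseteq\mathcal H$ that does not depend on $D$,*
$$\mathbb E\max_{h\in\mathcal H_0}\mathrm{Reg}(h)\ \le\ \frac{\ln k}m+\gamma+B\sqrt{\frac{\ln|\mathcal H_0|}{2m}} .$$

*Proof.* Fix $h$ and define
$$\Phi(S)=\mathbb E_x[-\ln\pi_S(x,h(x))],\qquad\rho(S)=\mathbb E_z[r_S(z,h(x))-\Lambda_S(z)],$$
$$\xi(S,z)=-\ln\pi_S(x,h(x))-r_S(z,h(x))+\Lambda_S(z).$$
Then $\mathbb E_z\,\xi(S,z)=\Phi(S)-\rho(S)$. We have $\xi\ge0$ because $e^{-\xi}$ is a probability, and $\xi\le B$ because $\pi_S\ge\beta/k$. In step 1, $-\ln\tilde\pi_i(h(x_i))=\xi(S\setminus i,z_i)$.

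We use the Pythagorean inequality [22]. If $q^*$ minimizes $\mathrm{KL}(\cdot\|\tilde q)$ over a closed convex set of distributions on a finite space, and $\tilde q>0$, then every $q$ in that set satisfies $\mathrm{KL}(q\|\tilde q)\ge\mathrm{KL}(q\|q^*)+\mathrm{KL}(q^*\|\tilde q)$.

Apply this to the distributions $\mu(x_i,a)/|S|$ on $S\times[k]$, with $q$ given by the point mass at $h$. We obtain
$$\sum_{i\in S}-\ln\mu_S(x_i,h(x_i))\le\sum_{i\in S}-\ln\tilde\pi_i(h(x_i)).$$
Together with Lemma 1, this yields
$$\Phi(S)\le\frac1{|S|}\sum_{i\in S}\xi(S\setminus i,z_i)+\Gamma(S).\tag{3}$$

Let $S_n\subset\dots\subset S_N$ be a uniformly random chain with $|S_t|=t$, and write $S_t=S_{t-1}\cup\{i_t\}$. Let $\langle\cdot\rangle$ denote the average over chains with $D$ fixed. Put
$$\delta_t=\xi(S_{t-1},z_{i_t})-\mathbb E_z\,\xi(S_{t-1},z).$$
Given $S_t$, the index $i_t$ is uniform in $S_t$. Hence (3) gives
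$$\langle\Phi(S_t)\rangle\le\langle\Phi(S_{t-1})\rangle-\langle\rho(S_{t-1})\rangle+\langle\delta_t\rangle+\langle\Gamma(S_t)\rangle .$$
Sum over $t=n+1,\dots,N$, using $\Phi(S_n)=\ln k$ and $\Phi(S_N)\ge0$. Then
$$\mathrm{Reg}(h)\le\frac{\ln k}m+\frac1m\sum_t\langle\Gamma(S_t)\rangle+\zeta(h),\qquad\zeta(h)=\Big\langle\frac1m\sum_t\delta_t\Big\rangle .$$

The middle term does not depend on $h$ and has mean at most $\gamma$. For a fixed chain, the $\delta_t$ are martingale differences, each conditionally confined to an interval of length $B$. So $\mathbb E\zeta(h)=0$. Hoeffding's lemma, with Jensen's inequality over chains, gives $\mathbb Ee^{s\zeta(h)}\le e^{s^2B^2/(8m)}$ for all $s$. It follows that $\mathbb E\max_{\mathcal H_0}\zeta\le B\sqrt{\ln|\mathcal H_0|/(2m)}$. ∎

*Proof of Theorem 1.* The function $p\mapsto e^{-(p-y)^2/2}$ is concave on $[0,1]$, so the gains (1) satisfy $\Lambda_S\le0$. By convexity of the loss, and Lemma 2 with $\mathcal H_0=\{h\}$,
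$$R(g)-R(h)\le\operatorname{avg}_SR(p_S)-R(h)\le2\,\mathbb E\,\mathrm{Reg}(h)\le\frac{2\ln k}m+2\gamma .$$
The theorem is trivial if $kd\ln(2n)\ge n$. Otherwise $\beta=\sqrt{d\ln(2n)/(kn)}$, and this lies between $\frac1{2n}$ and $\frac12$. Then $\ln(8/\beta)\le4\ln(2n)$, so $\gamma\le17\sqrt{kd\ln(2n)/n}$. ∎

*Proof of Theorem 2.* Let $M=\lceil1/\epsilon\rceil$ and $\beta=\epsilon^3$. We run $M+2$ copies of Algorithm 1 together, indexed by $c\in\{0,\dots,M,*\}$.

- Each copy $j\in\{0,\dots,M\}$ has actions $a\in\{-1,0,1\}$. Its selectors are $0$ and $\pm\mathbb I_G$ for $G\in\mathcal G$, a class of complexity $3d$.
- Copy $*$ has actions $a\in\{0,1\}$ and the two constant selectors.

Fix $S$ and $x$, and let $w_c=\sum_aa\,\pi^c_S(x,a)$. For a distribution $q$ on $\{0,\dots,M\}$, define
$$e_j=q_j\big(y-\tfrac jM\big),\qquad e_*=\sum_jq_j\big(y-\tfrac jM\big)^2-(y-F_S(x))^2 .$$
As in online recalibration by approachability [6], choose $q=q_S(x)$ to minimize $\max_{y\in\{0,1\}}\sum_cw_ce_c$.

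This minimum is at most $1/M$. Indeed, if $y$ has a known mean, choosing the grid point nearest to that mean makes the expected value at most $\frac1{2M}+\frac1{4M^2}$. The minimax theorem then gives the claim.

Copy $c$ uses the gain $r_S^c(z,a)=\epsilon\,a\,e_c$. To forecast at $x$, the output $g$ draws a fresh $S$ as in $\operatorname{avg}_S$, draws $j\sim q_S(x)$, and reports $j/M$.

Hoeffding's lemma gives $\Lambda^c_S\le\epsilon w_ce_c+\epsilon^2e_c^2/2$. Since $\sum_ce_c^2\le2$, we have $\sum_c\Lambda^c_S\le2\epsilon^2$. Hence every choice of selectors $(h_c)$ satisfies
$$\sum_c\operatorname{avg}_S\mathbb E_z[h_c(x)e_c]\ \le\ 2\epsilon+\frac1\epsilon\sum_c\mathrm{Reg}^c(h_c).\tag{4}$$
Under our assumptions on $m$ and $n$, the bound in Lemma 2 is $O(\epsilon^3)$ for every copy whenever $|\mathcal H_0|\le2Q$. There are $O(1/\epsilon)$ copies.

For accuracy, take $h_*=1$ and all $h_j=0$. The left side of (4) has mean $R(g)-R(F)$, and the right side has mean at most $C\epsilon$.

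For calibration, take $h_*=0$ and $h_j=\pm\mathbb I_G$. With the best signs, the left side of (4) equals $\mathrm{Cal}(g,G)$. Setting $\mathcal H_0=\{\pm\mathbb I_G:G\in\mathcal G_0\}$, we get
$$\max_{G\in\mathcal G_0}\mathrm{Cal}(g,G)\le2\epsilon+\frac1\epsilon\Big[\mathrm{Reg}^*(0)+\sum_j\max_{h\in\mathcal H_0}\mathrm{Reg}^j(h)\Big].$$
The right side again has mean at most $C\epsilon$. ∎

**A Matching Lower Bound** Fix a learner, two recalibration maps, and a class with $|\mathcal H|\le2^d$. Consider the smallest excess risk that a procedure with $n+m$ examples can guarantee over all $P$. The procedure may inspect the learner and output any forecaster. Let $V(n,m,d)$ be the supremum of this value over all covariate spaces, learners, maps and classes.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all positive integers $n,m,d$,*
$$c\min\Big\{1,\ \frac dm,\ \frac1m+\sqrt{\frac dn}\Big\}\ \le\ V(n,m,d)\ \le\ C\min\Big\{1,\ \frac dm,\ \frac1m+\sqrt{\frac{d\ln(2n)}n}\Big\}.$$

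For $d\le n$, and ignoring the logarithm, there are three regimes.

| Extra patients | Optimal excess risk | Held-out set needed to match it |
|---|---|---|
| $m\le\sqrt{n/d}$ | $1/m$ | $md$ |
| $\sqrt{n/d}\le m\le\sqrt{nd}$ | $\sqrt{d/n}$ | $\sqrt{nd}$ |
| $m\ge\sqrt{nd}$ | $d/m$ | $m$ |

The hard instance screens many rare markers and keeps those that never contradict the outcome. A surviving marker may be causal, or it may have survived by chance, and $m$ more patients do not settle which. Related tensions between learning and evaluating a model appear in [11, 23].

*Proof.* The upper bound follows from Theorem 1 and data splitting. For the lower bound, we prove that every positive integer $J$ satisfies
$$V(n,m,J)\ge cJ/m\qquad\text{if }J\le m\text{ and }n(J-1)\le m^2.\tag{5}$$
This suffices, because $V$ is nondecreasing in $d$ and nonincreasing in $m$. Taking $J=1$ gives order $1/m$. Taking $J=d$, with $m$ raised to $\max\{m,d,\lceil\sqrt{nd}\rceil\}$, gives order $\min\{1,d/m,\sqrt{d/n}\}$.

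*The distributions.* Set
$$\alpha=\frac J{4m},\qquad q=(1-\alpha)^{n/J},\qquad T=\lceil1/q\rceil,\qquad\tau=\frac q{12},\qquad\lambda=\frac1{12000}.$$
A patient has a uniform stratum $b\in[J]$, an independent uniform sign $\sigma=2y-1$, and $T$ markers. The covariates are the stratum and the marker values. Given $b$ and $\sigma$, the markers are independent. In each stratum, each marker has one of three types:

- An *absent* marker always takes a special value $\perp$.
- A *null* marker equals $\sigma u$, where $u=\pm1$ with probability $\alpha$ each and $u=0$ otherwise.
- A *causal* marker equals $\sigma u$, with the same law of $u$ conditioned on $u\ne-1$.

We draw $P$ by choosing all types independently. A marker is present with probability $\lambda$, and a present marker is causal with probability $\tau$. It suffices to bound the excess risk on average over $P$.

*The learner.* A present marker *survives* a sample if it never equals $-\sigma$ in its stratum. Causal markers always survive. For a new patient, $F$ takes the sign $f\in\{-1,0,1\}$ of the sum of the surviving markers of that stratum, and forecasts $(1+f)/2$. The two maps are the identity and the constant $\frac12$. The class $\mathcal H$ consists of all $2^J$ selectors that depend only on the stratum. Let $h_P$ use the identity exactly in the strata that have a causal marker.

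Any forecast $(1+f)/2$ has squared loss $\frac14[1-(2\sigma f-f^2)]$. We call the expectation of $2\sigma f-f^2$ its *advantage*.

Fix the new patient's stratum. Condition on the numbers $n_b$ and $N_b$ of its patients among the first $n$ examples and among all $N$. Put
$$q_n=(1-\alpha)^{n_b},\qquad q_N=(1-\alpha)^{N_b},\qquad\kappa=T\lambda(\tau+q_n).$$
Let $K_n\ge K_N$ be the numbers of survivors of the two samples. The count $K_n$ is binomial with mean at most $\kappa$, so
$$\mathbb E\big[K_n\mathbb I\{K_n\ge2\}\big]\le\mathbb E[K_n(K_n-1)]\le\kappa^2 .$$
Each present marker is nonzero for the new patient with probability at most $2\alpha$.

*The advantage of $h_P$.* If there is no survivor, or a single null survivor, the advantage is zero. A single causal survivor gives advantage at least $\alpha$. This event has probability at least $T\lambda\tau(1-\kappa)\ge T\lambda\tau-\kappa^2$. If $K_n\ge2$, the advantage is at least $-6\alpha K_n$. The advantage of $h_P$ is therefore at least
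$$\alpha\,(T\lambda\tau-7\kappa^2).\tag{6}$$

*The advantage of any procedure.* Reveal to the procedure which markers are present. Given this information and $D$, the types are independent. A present marker that has not survived is null. A survivor of all $N$ examples is causal with probability
$$\psi=\frac\tau{\tau+(1-\tau)q_N}\le\frac\tau{q_N}.$$
The best possible advantage is $\mathbb E\eta^2$, where $\eta$ is the posterior mean of $\sigma$ given also the new covariates. We have $\eta=0$ unless some survivor is nonzero. So the event $K_N\ge2$ contributes at most $2\alpha\kappa^2$.

If $K_N=1$, let $a_\pm$ be the posterior probabilities that the survivor has $u=\pm1$ for the new patient. Then $a_+-a_-=\psi\alpha/(1-\alpha)$ and $a_++a_-\ge\alpha$. Since $\alpha\le\frac14$, the advantage is
$$\frac{(a_+-a_-)^2}{a_++a_-}\le2\alpha\psi^2 .$$
The event $K_N=1$ has probability at most $\mathbb EK_N=T\lambda\tau/\psi$. So every procedure has advantage at most
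$$\alpha\,\big(2T\lambda\tau^2/q_N+2\kappa^2\big).\tag{7}$$

*Averaging over stratum sizes.* The conditions in (5) give $\operatorname{Var}n_b\le m^2/J^2$ and $\operatorname{Var}N_b\le2m^2/J^2$. For a binomial $X$ and $|s|\le1$, we have $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2\operatorname{Var}X}$. Since $-\ln(1-\alpha)\le J/(2m)\le\frac12$, it follows that
$$\mathbb E[q/q_N]\le e^{1/2+1/2}\le3,\qquad\mathbb E[(q_n/q)^2]\le e\le3 .$$
As $1\le Tq\le2$, we get $T\tau\ge\frac1{12}$ and $\mathbb E\kappa^2\le25\lambda^2$. The mean of (6) thus exceeds the mean of (7) by at least
$$\alpha\Big(\tfrac12T\lambda\tau-9\,\mathbb E\kappa^2\Big)\ge\alpha\lambda\Big(\tfrac1{24}-225\lambda\Big)\ge\frac{\alpha\lambda}{48}.$$
This holds in every stratum. The average excess risk is therefore at least $\alpha\lambda/192$, which proves (5). ∎

**Discussion** If removing $s$ training patients costs the recalibrated learner only $O(s/n)$ in risk, then holding out $\sqrt{nd}$ patients already achieves the rate $\sqrt{d/n}$. Theorem 1 attains essentially this rate with about $\sqrt{n/d}$ extra patients, for fixed $k$ and without any assumption on the learning curve.

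Three limitations remain. Algorithm 1 visits up to $(N+1)^m$ subsamples, so our results are statistical, and we do not know an efficient version. The exponents in Theorem 2 are not claimed to be optimal. Finally, the competing selector and the audited subgroups may depend on $P$, but not on the realized sample. We leave open whether calibration can hold on all of $\mathcal G$ simultaneously, with $m$ independent of $d$ and $n$ polynomial in $d$.
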